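# Learner Evaluation: Predicting the Performance of Online Algorithms From Logged Data at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before an online learning algorithm is deployed, its performance is often predicted from data logged under another policy. The evaluation of a fixed policy is well understood. A learner, however, reacts to what it observes, and the standard way of evaluating it, replay, discards most of the log. We determine how much logged data is needed. In every nondegenerate convex model, the minimax error of evaluating $T$-round learners from $n$ records equals, up to universal constants, a two-point modulus that involves neither adaptivity nor the size of the model. For contextual bandits this gives the optimal rate under every logging policy. It is governed by the mean of the largest $1/T$ fraction of the inverse propensities, and a linear-time replay with signed weights attains it. For linear MDPs we obtain a polynomial sample size, with an unavoidable quadratic dependence on $T$.

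## 1 Introduction

Online learning algorithms choose news articles, advertisements and treatments. Trying a new algorithm on real users is costly, so it is usually first assessed on historical data. The quantity of interest is what the algorithm would achieve over its first $T$ rounds, including its losses while it learns.

This is harder than evaluating a fixed policy, because each decision depends on all earlier feedback. Importance weights multiply across rounds, and their variance grows exponentially in $T$.

The standard solution is the replay method of Li et al. (2011), which passes a record to the learner only if the learner would have taken the logged action. Their concluding section raises its data efficiency as a problem. With $K$ uniformly logged arms, replay ignores a $(K-1)/K$ fraction of the log, and under other logging policies rejection sampling loses more. In multi-stage problems, the fraction of episodes kept is exponentially small in the number of stages. Several more economical methods have since been proposed, but to our knowledge the optimal sample size has remained unknown.

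In this paper we find it, in the worst case over learners.

- **Convex models (Theorem 1).** Consider two environments that the log cannot tell apart, and ask how well $T$ repetitions of one fixed decision rule tell them apart. The largest such total variation distance is the minimax error, up to universal constants.
- **Contextual bandits (Theorem 2).** The minimax error is of order $\sqrt{T\Lambda/n}$, where $\Lambda$ is a tail mean of the inverse propensities. Rejection sampling pays their maximum, which can be arbitrarily larger. Under uniform logging $\Lambda=K$ once $n\ge KT$, so no method avoids the factor $K$ lost by replay.
- **Linear MDPs (Theorem 3).** With $H\le T$ stages, dimension $d$ and feature coverage $B$, error $\varepsilon$ takes on the order of $BHT^2/\varepsilon^2$ logged episodes, up to an additive $BT\log d$.

### 1.1 Related Literature

**Evaluation of Learning Algorithms.** Dudík et al. (2012) combine replay with doubly robust estimation and raise its acceptance rate, at the price of a bias. Nicol et al. (2014) bootstrap the log in order to reach longer horizons. Our lower bound limits what any such method can guarantee uniformly over learners. Mandel et al. (2016) extend replay to MDPs, either by matching states or by accepting whole episodes. Zhang and Jiang (2025) evaluate history-dependent policies under partial observability, with upper bounds that depend on the size of a model class. Our bounds have no such dependence.

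**Evaluation of Fixed Policies.** Minimax results are available for multi-armed bandits (Li et al., 2015; Ma et al., 2022), contextual bandits (Wang et al., 2017) and linear function approximation (Duan et al., 2020). These correspond to $T=1$. Our MDP estimator applies the backward regression studied by Duan et al. to the learner's whole history.

**Estimation in Convex Models.** Two-point lower bounds are tight for *linear* functionals over convex classes (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Our Proposition 2 adapts the duality argument of the last two papers. The value of a learner is a polynomial of degree $T$ in the environment, and the difficulty is to compose $T$ linear estimates without losing any factor in $T$. We use temporal-difference updates (Sutton, 1988). Their analysis is related to the comparison of noisy channels with erasure channels (Polyanskiy and Wu, 2017). Repairing acceptance probabilities above one by signed weights is an idea from particle transport (Carter et al., 1972).

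### 1.2 Organization

Section 2 defines the problem, Section 3 gives the estimator, and Section 4 states the results. Section 5 concludes. Appendices A and B prove Theorem 1, and Appendices C and D treat bandits and MDPs.

### 1.3 Notation

All sample spaces are finite, and no bound depends on their sizes. We write $Pf$ for the mean of $f$ under $P$, $\mathrm{TV}(P,P')=\frac12\sum|P-P'|$, and $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Recall that $\mathrm{Hel}^2$ is at most the $\chi^2$ divergence. The map $\mathrm{clip}$ projects onto $[-1,2]$. The symbols $\lesssim$ and $\asymp$ hide only universal constants, and $\wedge,\vee$ denote minimum and maximum.

## 2 The Learner Evaluation Problem

### 2.1 Problem Setup

An *environment* $M$ consists of a law $Q_M$ on a set $\mathcal W$ of log records and, for each *query* $z$, a law $P_{M,z}$ on a set $\mathcal Y$ of responses. It is known to lie in a model $\mathcal M$.

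A *learner* assigns a query $z(h)$ to each history $h=(y_1,\dots,y_t)$ with $t<T$. It then receives $y\sim P_{M,z(h)}$, and its history becomes $hy$. A *score* is a function $F:\mathcal Y^T\to[0,1]$, such as the average reward. The evaluator knows the learner and the score, and observes $n$ independent records from $Q_M$.

In a contextual bandit, a query is the learner's current rule $x\mapsto z(x)$ for choosing an arm. A response is a context and a reward, and a record is a logged context, arm and reward.

We take learners to be deterministic. All upper bounds extend to randomized learners by averaging over the random seed.

### 2.2 Value Functions and Risk

Let $V_M(h)$ be the expected score when the learner continues from $h$. Thus $V_M=F$ on histories of length $T$, and otherwise $V_M(h)=\sum_yP_{M,z(h)}(y)V_M(hy)$. The target is $J_M=V_M(\emptyset)$, and the minimax risk is
$$R(n,T)=\sup_{\text{learner},\,F}\ \inf_{\hat J}\ \sup_{M\in\mathcal M}\mathbb E_M|\hat J-J_M|.$$
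We compare it with the modulus
$$\omega(n,T)=\max\Big\{\mathrm{TV}\big(P_{M,z}^{\otimes T},P_{M',z}^{\otimes T}\big):\ z \text{ a query},\ M,M'\in\mathcal M,\ \mathrm{Hel}^2(Q_M,Q_{M'})\le \tfrac1n\Big\}.$$

### 2.3 Assumptions

**Convexity.** We identify $M$ with the vector $(Q_M,(P_{M,z})_z)$.

**Assumption 1.** $\mathcal M$ is convex and compact.

This holds for contextual bandits with a known logging policy and any closed convex restriction on the joint law of contexts and rewards. It continues to hold if records pass through a known noise channel. The logging policy need not play every arm.

**Nondegeneracy.** The second assumption excludes models in which all responses are nearly pure noise. It serves only to absorb an additive term.

**Assumption 2.** Some $M,M'\in\mathcal M$ and $z$ satisfy $\mathrm{TV}(P_{M,z},P_{M',z})\ge1/2$.

## 3 Algorithm

### 3.1 One-Round Estimators

For a query $z$ and $f:\mathcal Y\to[-1,1]$, put $\sigma_M=1/T+P_{M,z}f^2$.

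**Definition 1.** Functions $g_{z,f}:\mathcal W\to\mathbb R$ form a *$(b,\lambda)$-family* if, for all $z$, $f$ and $M\in\mathcal M$,
$$|Q_Mg_{z,f}-P_{M,z}f|\le b\,\sigma_M,\qquad \mathrm{Var}_{Q_M}(g_{z,f})\le\lambda\,\sigma_M.$$

These constraints are convex in $g_{z,f}$. Proposition 2 shows that they are feasible with $b\asymp\omega(n,T)$ and $\lambda=b^2n/T$.

### 3.2 Running the Algorithm

The algorithm keeps an estimate $U(h)$ of $V_M(h)$ for every history. It reads the log in passes of doubling length.

> **Algorithm 1 (TreeTD).** Input: a $(b,\lambda)$-family with $\lambda\ge1$.
>
> 1. Set $U=F$ on histories of length $T$ and $U=0$ elsewhere. Set $m=\lceil64\lambda T\rceil$.
> 2. While at least $m$ unread records remain:
>    - Set $\gamma=4T/m$.
>    - For each of the next $m$ records $W$, update all $h$ with $|h|<T$ simultaneously:
>    $$U(h)\leftarrow\mathrm{clip}\big(U(h)+3\gamma\,g_{z(h),f_h}(W)\big),\qquad f_h(y)=\tfrac13\big(U(hy)-U(h)\big).$$
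>    - Double $m$.
> 3. Return $U(\emptyset)$.

### 3.3 Explaining the Algorithm

Suppose $g$ is importance weighting, and a record has response $y$ and weight $\varrho$. Before clipping, the new value is $(1-\gamma\varrho)U(h)+\gamma\varrho\,U(hy)$. If $\gamma\varrho\le1$, this is the expected result of one step of rejection sampling. The update remains meaningful when $\gamma\varrho$ exceeds one or is negative, although no simulation then corresponds to it.

The error made at $h$ is controlled by the mean square of the increment $U(hy)-U(h)$. The true values form a bounded martingale, so their squared increments have expected sum at most one over all $T$ rounds. We show that the estimated values obey a similar bound. Clipping introduces a bias, but it acts only where the error is at least one, so this bias can be charged to the squared error.

## 4 Theoretical Guarantees

**Theorem 1.** Under Assumption 1, for all $n,T\ge1$,
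$$\tfrac1{16}\,\omega(n,T)\ \le\ R(n,T)\ \le\ 4320\,\omega(n,T)+150\sqrt{T/n}.$$
If Assumption 2 also holds, then $R(n,T)\asymp\omega(n,T)$, and
$$1\wedge\sqrt T\,R(n,1)\ \lesssim\ R(n,T)\ \lesssim\ T\,R(n,1).$$

Evaluating a learner in place of a fixed rule therefore multiplies the error by a factor between $\sqrt T$ and $T$. The next two settings show that both extremes occur.

### 4.1 Contextual Bandits

Fix a known context law $\rho$, $K\ge2$ arms, and a known logging policy $\mu$. Rewards lie in a finite subset of $[0,1]$ containing $0$ and $1$, and their conditional laws are unrestricted. Let $w(x)=1/\min_a\mu(a\mid x)$, which may be infinite. For $u\ge0$, the mean of the largest $1/T$ fraction of $u$ under $\rho$ is (Rockafellar and Uryasev, 2002)
$$\mathrm{CVaR}_T(u)=\min_{\tau\ge0}\big\{\tau+T\,\mathbb E(u-\tau)_+\big\}=\max\big\{T\,\mathbb E[uv]:0\le v\le1,\ \mathbb Ev\le\tfrac1T\big\}.\tag{1}$$

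The function $L\mapsto\mathrm{CVaR}_T(w\wedge L)/L$ is continuous and nonincreasing, with values in $(0,1]$. It therefore equals $TL/n$ at exactly one $L>0$. For this $L$, put
$$\Lambda=\mathrm{CVaR}_T(w\wedge L),\qquad \varepsilon_n=\Lambda/L=\sqrt{T\Lambda/n}.$$
If $w$ is finite, then $\Lambda=\mathrm{CVaR}_T(w)$ for large $n$.

In this setting the tree recursion can be sampled in one pass over the log.

> **Algorithm 2 (SignedReplay).** Set $\gamma=1/(16\Lambda)$ and $k=\lfloor n/(128\Lambda T)\rfloor$. Perform $k$ runs on fresh records, each as follows.
>
> 1. Start with $h=\emptyset$ and weight $S=1$.
> 2. While $|h|<T$, read a record $(x,a,r)$:
>    - Set $p=\gamma/\mu(a\mid x)$ if $w(x)\le L$ and the learner would choose $a$ at $x$. Otherwise set $p=0$.
>    - Let $\kappa=p+|1-p|$. With probability $p/\kappa$, append $(x,r)$ to $h$ and multiply $S$ by $\kappa$. Otherwise multiply $S$ by $\kappa\,\mathrm{sign}(1-p)$.
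> 3. Output $S\,F(h)$.
>
> Return the mean output, projected onto $[0,1]$. Return $0$ if $k=0$ or the log runs out.

**Theorem 2.** For every $\rho,\mu,n,T$, we have $R(n,T)\asymp\varepsilon_n$, and Algorithm 2 attains this rate. For $T\ge2$, the lower bound holds even when the score is the average reward.

Uniform logging gives $\varepsilon_n=1\wedge\sqrt{KT/n}$. In general, $\mathrm{CVaR}_T(w)$ increases from $\mathbb Ew$ at $T=1$, the constant in importance sampling, to $\max w$, the constant in rejection sampling.

### 4.2 Linear MDPs

An episode has $H$ stages and a fixed initial state. As in Jin et al. (2020), transitions satisfy $P_\ell(s'\mid s,a)=\phi_\ell(s,a)^\top\nu_\ell(s')$, with known $\phi_\ell\in\mathbb R^d$ and unknown $\nu_\ell$. Rewards are known functions of $(s,a,s')$.

The learner plays $T$ episodes and may use its entire history. The log consists of $n$ independent episodes from an unknown policy, whose second-moment matrices $\Sigma_\ell=\mathbb E\phi_\ell\phi_\ell^\top$ satisfy
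$$\phi_\ell(s,a)\phi_\ell(s,a)^\top\preceq B\,\Sigma_\ell\quad\text{for all }\ell,s,a.$$
This model is not convex, but the clipping argument still applies.

**Theorem 3.** There is a universal constant $C$ such that, for $\varepsilon\in(0,1)$, every learner and score can be evaluated with mean absolute error at most $\varepsilon$ whenever
$$n\ge CB(T+H)\big(TH/\varepsilon^2+\log 2d\big).$$
Conversely, for every $B\ge11$ and all $n,T,H$, there is such a model with $d=3$ whose minimax risk is $\gtrsim1\wedge T\sqrt{BH/n}$.

The estimators in Theorems 1 and 3 visit exponentially many histories. This cannot be avoided when the score is a black box.

**Proposition 1.** For all $n,T$ there is a convex linear model with $H=1$, $d=2$, $B=10$, and a learner, for which the following holds. Any estimator that accesses $F$ through at most $\frac12(3/2)^T$ evaluations has error at least $3/16$ for some environment and score.

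Thus $O(T^2)$ records can suffice for evaluation while no method that scores polynomially many simulated trajectories succeeds.

## 5 Conclusions and Future Directions

We characterized the minimax error of evaluating online learners in convex models and computed it for contextual bandits under every logging policy. We also gave nearly matching bounds for linear MDPs with $T\ge H$.

Our rates are worst-case over learners, and a particular stable learner may be easier to evaluate. We have not determined the dependence on $H$ when $T<H$. It would also be useful to know which models, besides contextual bandits, admit an optimal estimator that runs in polynomial time.

# Appendices

## A Minimax Risk Analysis

We state three intermediate results and derive Theorem 1 from them. Their proofs are in Appendix B.

### A.1 From $T$ Rounds to One Round

**Lemma 1.** Suppose $\mathrm{TV}(P^{\otimes T},P'^{\otimes T})\le\omega\le1/8$. Then every $f:\mathcal Y\to[-1,1]$ satisfies
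$$|Pf-P'f|\le12\,\omega\sqrt{\sigma/T},\qquad\text{where }\sigma=1/T+Pf^2.$$

**Proposition 2.** Under Assumption 1, if $\omega(n,T)\le1/8$ and $b>12\,\omega(n,T)$, then a $(b,\,b^2n/T)$-family exists.

### A.2 From One Round to $T$ Rounds

**Proposition 3.** Given a $(b,\lambda)$-family with $b\le1/80$ and $\lambda\ge1$, Algorithm 1 satisfies, for every learner, score and $M\in\mathcal M$,
$$\mathbb E_M|U(\emptyset)-J_M|\le210\,b+150\sqrt{\lambda T/n}.$$

### A.3 Proof of Theorem 1

Write $\omega=\omega(n,T)$.

**Upper bound.** The bound is trivial if $\omega\ge1/1000$. Otherwise take $b\in(12\omega,1/80]$ and $\lambda=1\vee(b^2n/T)$. Propositions 2 and 3 give $R\le360b+150\sqrt{T/n}$. Let $b\downarrow12\omega$.

**Lower bound.** Let $z,M,M'$ attain $\omega$. The learner always asks $z$, and $F$ is the indicator of an event that attains the total variation distance. Then $|J_M-J_{M'}|=\omega$. The Hellinger affinity of the two logs is at least $(1-\frac1{2n})^n\ge\frac12$. By Cauchy–Schwarz, $\sum Q_M^{\otimes n}\wedge Q_{M'}^{\otimes n}\ge\frac18$. Every estimator satisfies
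$$\mathbb E_M|\hat J-J_M|+\mathbb E_{M'}|\hat J-J_{M'}|\ \ge\ |J_M-J_{M'}|\sum Q_M^{\otimes n}\wedge Q_{M'}^{\otimes n},\tag{2}$$
so $R\ge\omega/16$.

**The remaining claims.** If $\omega>1/8$, then $R\le8\omega$. Otherwise apply inequality (3) of Appendix B to the pair in Assumption 2, with $f$ the sign of $P_{M,z}-P_{M',z}$. Its left side is at least $1$, while $\chi\le4$ and $\bar\sigma\le2$. Hence $\sqrt{T/n}\le34\omega$, and $R\asymp\omega$.

Finally, subadditivity of total variation gives $\omega(n,T)\le T\omega(n,1)$. Lemma 1 with a sign function gives $\omega(n,T)\gtrsim1\wedge\sqrt T\,\omega(n,1)$. ∎

## B Omitted Proofs

### B.1 Proof of Lemma 1

Let $\theta=(2T\sigma)^{-1/2}\le1$. Define the complex function $u=\sqrt{1-\theta^2f^2}+i\theta f$, which has modulus one. Put $a=Pu$ and $a'=P'u$. Since $\operatorname{Re}a\ge1-\theta^2Pf^2\ge1-\frac1{2T}$, we have $|a|^t\ge\frac12$ for $t\le T$.

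The function $u(y_1)\cdots u(y_t)$ has modulus one and has means $a^t$ and $a'^t$ under the two product laws. Thus $|a^t-a'^t|\le2\omega$. With $\zeta=a'/a$, this gives
$$|\zeta^t-1|\le4\omega\le\tfrac12\qquad(0\le t\le T).$$
Hence $|\sum_{t<T}\zeta^t|\ge T/2$. The identity $\zeta^T-1=(\zeta-1)\sum_{t<T}\zeta^t$ now yields $|\zeta-1|\le8\omega/T$. Therefore
$$\theta|Pf-P'f|=|\operatorname{Im}(a-a')|\le8\omega/T.$$
The claim follows because $8\sqrt2\le12$. ∎

### B.2 Proof of Proposition 2

Fix $z$ and $f$, drop $z$ from the notation, and write $\omega=\omega(n,T)$. For $M,M'\in\mathcal M$, let
$$\bar M=\tfrac12(M+M'),\qquad\bar\sigma=\sigma_{\bar M}=\tfrac12(\sigma_M+\sigma_{M'}),\qquad\chi=\sum\frac{(Q_M-Q_{M'})^2}{Q_{\bar M}}\le4,$$
with the convention $0/0=0$.

**Step I. An inequality for every pair.** Put $\theta=1\wedge(2/\sqrt{n\chi})$ and $M_\theta=\bar M+\frac\theta2(M-M')\in\mathcal M$. Then $\mathrm{Hel}^2(Q_{\bar M},Q_{M_\theta})\le\theta^2\chi/4\le1/n$. Lemma 1, applied to $P_{\bar M}$ and $P_{M_\theta}$, gives
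$$|P_Mf-P_{M'}f|\le24\,\omega\sqrt{\bar\sigma/T}\,\Big(1\vee\tfrac12\sqrt{n\chi}\Big).\tag{3}$$
Using $\bar\sigma\ge1/T$ and the AM–GM inequality,
$$|P_Mf-P_{M'}f|\le24\,\omega\bar\sigma+\frac{3\omega n\chi}{2T}.\tag{4}$$

**Step II. Duality.** Define
$$\Psi(g;M,M')=(Q_M-Q_{M'})g-(P_M-P_{M'})f-2b\bar\sigma+\frac{2T}{bn}\mathrm{Var}_{Q_{\bar M}}(g).$$
This function is continuous, convex in $g$, and concave in $(M,M')$ on a compact convex set. By the minimax theorem (Sion, 1958), $\inf_g\max_{M,M'}\Psi=\max_{M,M'}\inf_g\Psi$.

For a fixed pair, take $g=-\frac{bn}{4T}(Q_M-Q_{M'})/Q_{\bar M}$. The two terms involving $g$ then sum to $-bn\chi/(8T)$. By (4) and $b>12\omega$,
$$\inf_g\Psi\le-(2b-24\omega)/T<0.$$
So a single $g$ satisfies $\Psi(g;M,M')\le0$ for all pairs.

**Step III. Variance and bias.** Taking $M=M'$ gives $\mathrm{Var}_{Q_M}(g)\le(b^2n/T)\sigma_M$. Let $\Delta_M=Q_Mg-P_Mf$. Dropping the variance term from $\Psi$ gives
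$$\max_M(\Delta_M-b\sigma_M)\le\min_{M'}(\Delta_{M'}+b\sigma_{M'}).$$
Subtract from $g$ a constant between these two numbers. This gives the bias bound and leaves the variance unchanged. ∎

### B.3 Proof of Proposition 3

Fix $M$ and write $V=V_M$. Call histories of length $T$ *leaves*. For any other history, define
$$\mathcal Pu(h)=\sum_yP_{M,z(h)}(y)\,u(hy),\qquad\Gamma(u)(h)=\sum_yP_{M,z(h)}(y)\,\big(u(hy)-u(h)\big)^2.$$
At leaves, set $\mathcal Pu=u$ and $\Gamma(u)=0$.

Consider one pass of length $m$, with tables $U_0,\dots,U_m$. Let $e_j=U_j-V$, which vanishes at leaves and satisfies $|e_j|\le2$. Let $a=\max_h\mathbb E|e_0(h)|$. Since $m\ge64\lambda T$, we have $\gamma\le\gamma\lambda\le1/16$. Put $\eta=5b+\gamma\lambda\le1/8$.

**Step I. The error recursion.** The operator $A=(1-\gamma)I+\gamma\mathcal P$ is a Markov kernel with $AV=V$. Let $s_j=9/T+\Gamma(U_j)\le18$ off the leaves, and $s_j=0$ at leaves. By Definition 1,
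$$e_j=Ae_{j-1}+\beta_j+\xi_j-c_j.\tag{5}$$
Here $c_j$ is the amount removed by clipping. The bias $\beta_j$ is determined by the earlier records and, conditionally on those records,
$$|\beta_j|\le\gamma b\,s_{j-1}\le1,\qquad\mathbb E\xi_j=0,\qquad\mathbb E\xi_j^2\le\gamma^2\lambda\,s_{j-1}.$$

The chain with kernel $A$ extends its history with probability $\gamma$ at each step until it reaches a leaf. By Chebyshev's inequality, it has not reached a leaf after $m$ steps with probability at most
$$\mathbb P\big(\mathrm{Bin}(m,\gamma)\le T-1\big)\le\frac{4T}{(3T+1)^2}\le\frac14.$$
Consequently
$$A^m\mathbb E|e_0|\le a/4,\qquad A^m\mathbb Ee_0^2\le a/2\le1.\tag{6}$$

**Step II. Controlling increments and clipping.** Fix a history $h$ and define
$$I_s=\sum_{j=1}^m\gamma A^{m-j}\mathbb Es_{j-1}(h),\qquad I_\Gamma=\sum_{j=1}^m\gamma A^{m-j}\mathbb E\Gamma(e_{j-1})(h),\qquad I_c=\sum_{j=1}^mA^{m-j}\mathbb E|c_j|(h).$$

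Since $V\in[0,1]$, whenever $c_j\ne0$ the error $e_j$ has the same sign as $c_j$ and $|e_j|\ge1$. Thus
$$(e_j+c_j)^2\ge e_j^2+2|c_j|.\tag{7}$$
Under one step of $A$, the increment of a function $u$ has second moment $\gamma\Gamma(u)$ and squared mean at most $\gamma^2\Gamma(u)$. Hence $(Au)^2\le A(u^2)-\frac\gamma2\Gamma(u)$. Also $(Ae_{j-1}+\beta_j)^2\le(Ae_{j-1})^2+5|\beta_j|$. Combining these facts with (5) and (7),
$$\mathbb Ee_j^2+2\,\mathbb E|c_j|+\tfrac\gamma2\mathbb E\Gamma(e_{j-1})\le A\,\mathbb Ee_{j-1}^2+\eta\gamma\,\mathbb Es_{j-1}.$$
Apply $A^{m-j}$, sum over $j$, and use (6):
$$2I_c+\tfrac12I_\Gamma\le a/2+\eta I_s.\tag{8}$$

Off the leaves, $s_j\le9/T+2\Gamma(V)+2\Gamma(e_j)$. The first term contributes at most $9$ to $I_s$, because the chain moves at most $T$ times. The second contributes at most $2$, because $\gamma\Gamma(V)=A(V^2)-V^2$ telescopes. With (8), this gives
$$I_s\le11+2I_\Gamma\le15+4\eta I_s.$$
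Therefore $I_s\le30$ and $I_c\le a/4+15\eta$.

**Step III. The error after one pass.** Unrolling (5),
$$e_m(h)=A^me_0(h)+\sum_{j=1}^mA^{m-j}(\beta_j+\xi_j-c_j)(h).$$
The terms $A^{m-j}\xi_j(h)$ are martingale differences. By Jensen's inequality, their second moments sum to at most $\gamma\lambda I_s$. Hence, for every $h$,
$$\mathbb E|e_m(h)|\le\frac a4+bI_s+\sqrt{\gamma\lambda I_s}+I_c\le\frac a2+105\,b+19\sqrt{\lambda T/m}.$$

**Step IV. Combining the passes.** Suppose there are $\bar k\ge0$ passes, of lengths $2^km_0$ for $k<\bar k$, where $m_0=\lceil64\lambda T\rceil$. The initial error is at most one. The final error is therefore at most
$$2^{-\bar k}+210\,b+\frac{19}8\sum_{k<\bar k}2^{-(\bar k-1-k)}2^{-k/2}\le210\,b+13\cdot2^{-\bar k/2}.$$
The stopping rule gives $2^{\bar k+1}m_0>n$, so $2^{-\bar k}\le130\lambda T/n$. The claim follows. ∎

## C Contextual Bandits

### C.1 Upper Bound in Theorem 2

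If $k=0$, then $\varepsilon_n\ge1/12$ and there is nothing to prove. Otherwise $\varepsilon_n\le1/11$ and $k\ge1/(256\varepsilon_n^2)$.

Let $q=\rho(w\le L)$. The maximum in (1) shows that $\Lambda\ge L\,(1\wedge T(1-q))$. Hence $T(1-q)\le\varepsilon_n$, and in particular $q\ge1/2$. Let $V'$ be the value function when contexts are conditioned on $w\le L$. Coupling the contexts gives $|V'(\emptyset)-J_M|\le\varepsilon_n$.

We first analyze a run on an infinite log. Given the current history, weighting a record by $p$ gives $\gamma q$ times the response law in the conditioned environment. Thus
$$\mathbb Ep=\gamma q\ge\gamma/2,\qquad\mathbb E\big[pV'(hy)+(1-p)V'(h)\big]=V'(h),$$
where $y=(x,r)$. The second identity says that $SV'(h)$ is a martingale.

Let $\tau$ attain the minimum in (1) for $w\wedge L$. Since $\tau\le\Lambda\le1/\gamma$,
$$\mathbb E[p(p-1)_+]\le\gamma^2\,\mathbb E(w\wedge L-\tau)_+\le\frac{\gamma^2\Lambda}T=\frac\gamma{16T}.\tag{9}$$

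**Second moment.** Let $\iota$ indicate that the record is appended. We have $\kappa^2=1+4p(p-1)_+$ and $\mathbb E[\kappa^2\iota]=\mathbb E[\kappa p]\ge\gamma/2$. By (9),
$$\mathbb E\Big[\kappa^2\Big(1-\frac{\iota}{T+1}\Big)\Big]\le1+\frac\gamma{4T}-\frac\gamma{2(T+1)}\le1.$$
So $S^2(1+1/T)^{T-|h|}$ is a supermartingale, and $\mathbb ES^2\le3$ at all times.

**Length.** Since $1/\kappa\ge2-\kappa=1-2(p-1)_+$, each record is appended with conditional probability at least $\gamma/2-\gamma/8\ge1/(64\Lambda)$. Every run therefore ends almost surely. The martingale $SV'(h)$ is bounded in $L^2$, so the output of a run has mean $V'(\emptyset)$ and second moment at most $3$.

The $k$ runs are independent. Their total length is stochastically dominated by a sum of $kT$ independent geometric variables with mean $64\Lambda$. As $n\ge128\Lambda Tk$, Chebyshev's inequality shows that this sum exceeds $n$ with probability at most $1/k$. Altogether, the error is at most $\varepsilon_n+\sqrt{3/k}+1/k\lesssim\varepsilon_n$. ∎

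### C.2 Lower Bound in Theorem 2

Let $z(x)$ be a least-logged arm at $x$, and let $v$ attain the maximum in (1) for $w\wedge L$. All other arms have reward zero. Arm $z(x)$ has a Bernoulli reward with mean $\frac12$ under $M$ and $\frac12+\delta(x)$ under $M'$, where
$$\delta=\frac{(w\wedge L)\sqrt v}{2L}\le\frac12.$$
Then
$$\mathrm{Hel}^2(Q_M,Q_{M'})\le\mathbb E\frac{4\delta^2}{w}\le\frac{\mathbb E[(w\wedge L)v]}{L^2}=\frac\Lambda{TL^2}=\frac1n.$$

Take $f(x,r)=\sqrt{v(x)}\,(2r-1)$. It satisfies $P_{M,z}f^2\le1/T$ and $P_{M',z}f-P_{M,z}f=\varepsilon_n/T$. Lemma 1 and $\varepsilon_n\le1$ give
$$\mathrm{TV}(P_{M,z}^{\otimes T},P_{M',z}^{\otimes T})\ge\varepsilon_n/17.$$
The lower bound in Theorem 1 now yields $R\gtrsim\varepsilon_n$.

For the average reward, let $T\ge2$ and $t_0=\lfloor T/2\rfloor\ge T/3$. By subadditivity, the total variation distance after $t_0$ rounds is at least $\varepsilon_n/51$. The learner plays $z$ for $t_0$ rounds and applies the optimal test. It continues with $z$ if the test favors $M'$, and otherwise plays a zero-reward arm. The mean reward of $z$ is $1/2$ under $M$ and at least $1/2$ under $M'$. So the average rewards differ by at least $\varepsilon_n/204$, and (2) completes the proof. ∎

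## D Linear MDPs

### D.1 Upper Bound in Theorem 3

A history is now the sequence of next states seen so far. It determines the current episode $t$, stage $\ell$ and state-action pair. Histories have length at most $N=TH$. Define $V$ and $\mathcal P$ as before.

**The estimator.** Split the log into $T+H$ blocks of $m=\lfloor n/(T+H)\rfloor$ episodes. Set $U=F$ at the leaves, and process the steps $(t,\ell)$ in reverse chronological order. Step $(t,\ell)$ uses the stage-$\ell$ transitions of block $t+\ell$. Denote their features by $\phi_i$ and their next states by $s_i'$, and let $G=\sum_i\phi_i\phi_i^\top$.

Call the step *good* if $\phi\phi^\top\preceq(2B/m)G$ for every stage-$\ell$ feature $\phi$. For a history $h$ at this step with current feature $\phi$, set
$$U(h)=\mathrm{clip}\Big(\sum_i\alpha_i\,U(hs_i')\Big),\qquad\alpha_i=\phi^\top G^+\phi_i,$$
where $G^+$ is the pseudoinverse. Return $U(\emptyset)$ if all steps are good, and $0$ otherwise.

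**One step.** At a good step, $\sum_i\alpha_i\phi_i=\phi$ and $\sum_i\alpha_i^2=\phi^\top G^+\phi\le2B/m$.

A previously processed step $(t',\ell')$ that used the same block has $t'>t$, and hence $\ell'<\ell$. So $U$ at the next depth depends on this block only through its earlier stages. Reveal each block stage by stage as it is needed. Conditionally on everything revealed up to and including the $\phi_i$, the states $s_i'$ are independent with laws $\phi_i^\top\nu_\ell$. The unclipped sum therefore has conditional mean $\mathcal PU(h)$ and conditional variance at most
$$v:=\frac94\cdot\frac{2B}m.$$

**All steps.** For the analysis, use the exact value $\mathcal PU(h)$ at steps that are not good. This changes nothing when all steps are good. At depth $j$, the error $e_j=U-V$ then satisfies $e_j=\mathcal Pe_{j+1}+\xi_j-c_j$. The $\xi_j$ are martingale differences in processing order, with variance at most $v$. By (7) and Jensen's inequality,
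$$\mathbb Ee_j^2+2\,\mathbb E|c_j|\le\mathcal P\,\mathbb Ee_{j+1}^2+v.$$
Telescoping gives $\sum_j\mathcal P^j\mathbb E|c_j|(\emptyset)\le Nv/2$. Since $e_0(\emptyset)=\sum_j\mathcal P^j(\xi_j-c_j)(\emptyset)$, we obtain
$$\mathbb E|e_0(\emptyset)|\le\sqrt{Nv}+Nv/2.$$

It remains to bound the probability that some step is not good. We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). If independent positive semidefinite matrices of dimension at most $d$ have norms at most $B$ and expected sum $mI$, then their sum has an eigenvalue below $m/2$ with probability at most $de^{-m/(8B)}$.

Apply this to the whitened features on the range of $\Sigma_\ell$. Except with that probability, $G\succeq\frac m2\Sigma_\ell$, and the step is good. The total error is thus at most
$$\sqrt{Nv}+Nv/2+Nd\,e^{-m/(8B)}.$$
Each term is at most $\varepsilon/3$ once $m$ exceeds a universal multiple of $B(N/\varepsilon^2+\log2d)$. ∎

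### D.2 Lower Bound in Theorem 3

Use states $\{0,1\}$ and actions $\{0,1,2,3\}$. At every state and stage, the features $\phi^{(1)},\phi^{(2)},\phi^{(3)}$ of actions $1,2,3$ are the standard basis vectors, and $\phi^{(0)}=2\phi^{(1)}-\phi^{(2)}$. Actions $1,2,3$ lead to state $1$ with probabilities $\frac14+\frac p2$, $\frac12$ and $0$. Action $0$ then leads there with probability $p$.

The logging policy plays actions $1$ and $2$ with probability $5/B$ each, and action $3$ otherwise. The coverage condition holds for $B\ge11$.

Compare $p=0$ with $p=\frac1N\wedge\sqrt{B/(14nH)}$. The KL divergence of the second log from the first is at most
$$nH\cdot\frac5B\cdot\frac{(p/2)^2}{3/16}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let the learner always play action $0$, and let $F$ indicate that it ever moves to state $1$. The two values are $0$ and $1-(1-p)^N\ge Np/2$. By (2), the risk is at least $Np/8\gtrsim1\wedge T\sqrt{BH/n}$. ∎

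### D.3 Proof of Proposition 1

Take $H=1$ and actions $0,1,2$ with the features above. The log plays actions $1$ and $2$ uniformly, so $B=10$. Next states lie in a set of even size $D\ge4n\vee4T^2$. The model consists of all triples of laws with $P_0=2P_1-P_2$, and is convex.

Choose a uniformly random subset $E$ containing half of the states. Let $P_0$, $P_1$ and $P_2$ be uniform on $E$, on all states, and on $E^c$, respectively. The learner always plays action $0$. Compare the score $F_0\equiv0$ with the indicator $F_1$ that the $T$ responses are distinct and all lie in $E$. Their values are $0$ and at least $1-T^2/D\ge3/4$.

Given the log, $E$ is a uniform subset of size $D/2$ among at least $3D/4$ remaining states. Any fixed tuple is therefore accepted by $F_1$ with conditional probability at most $(2/3)^T$.

Run the estimator with $F_0$. With probability at least $1/2$, none of the tuples it evaluates is accepted by $F_1$. It then returns the same answer under both scores. Its two expected errors, averaged over $E$, sum to at least $3/8$. Hence one of them is at least $3/16$ for some $E$. ∎
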